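\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Risk}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Nonparametric regression with modified ReLU networks:\\ which modifications attain the minimax rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
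\maketitle

\begin{abstract}
In a modified ReLU network every hidden weight passes through a fixed function $\alpha$ before it is used. Beknazaryan and Sang showed that if $\alpha$ is soft thresholding, then least squares with the $l_1$ or the squared $l_2$ penalty is minimax on $\beta$-H\"older balls up to a factor $\log^7n$. We characterize the odd, continuous, nondecreasing shrinkage functions $\alpha$ of linear growth for which such a result holds for wide networks of large fixed depth. The exact minimax rate is attainable if and only if $\alpha^{-1}(t)/\alpha^{-1}(t^2)$ stays bounded as $t\downarrow0$. The minimax exponent is attainable if and only if $\alpha$ vanishes to infinite order at the origin. The first condition holds for soft thresholding and also for some smooth, strictly increasing functions. Under it no logarithm is lost, the tuning parameter does not depend on $\beta$, the widths may be arbitrarily large, and a depth $L\geq3$ suffices exactly when $\beta<2d\lceil L/2\rceil$.

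\vskip.2cm\noindent{\bf Keywords}: convex penalties, minimax rates, neural networks, nonparametric regression, reparametrization
\end{abstract}

\section{Introduction}

The task of nonparametric regression is to estimate a function $g_0$ of $d$ variables from a sample $(\X_i,Y_i)$, $i=1,\dots,n$. If $g_0$ is $\beta$-smooth, the best possible order of the squared prediction error is $n^{-2\beta/(2\beta+d)}$ (\cite{St}). A neural network estimator is often defined as a minimizer of
\begin{equation}\label{min}
\frac1n\sum_{i=1}^n(Y_i-g(\X_i))^2+\lambda\pen(g),
\end{equation}
where $\pen(g)$ is a penalty on the weights of the network $g$. The most common penalties are the $l_1$ norm (lasso) and the squared $l_2$ norm (ridge, or weight decay).

Most of the known optimality results rely on other kinds of regularization. Sparsity constraints (\cite{SH}) give the minimax rate up to logarithmic factors. So does the nonconvex clipped $l_1$ penalty, which also adapts to $\beta$ (\cite{OK}). The logarithms were removed in \cite{LBS} for a spline-based network estimator, in \cite{OB} for univariate Lipschitz functions, and in \cite{Nag} for all $\beta$ and $d$. The last result concerns unpenalized least squares over fully connected networks whose size is matched to $\beta$. For the convex penalties less is known. The bound of \cite{TXL} for deep $l_1$-regularized networks is of order $n^{-1/2}$, up to logarithms. Shallow norm-regularized networks are nearly minimax for $\beta<(d+3)/2$ (\cite{YZ}). Weight decay on a parallel architecture gives an exponent that approaches the optimal one as the depth grows (\cite{ZW}).

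Beknazaryan and Sang \cite{BS} keep the convex penalties and apply a function $\alpha$ to the hidden weights. They treat one example, soft thresholding. With depth of order $\log n$, widths depending on $\beta$ and $\lambda=\log_2^6n/n$, they obtain the rate $n^{-2\beta/(2\beta+d)}\log^7n$. Their proof uses that $\alpha$ vanishes on an interval. This property is inconvenient for training, since a weight in that interval receives no gradient from the data. Reparametrizations without such an interval, by products or powers of weights, are also used to promote sparsity (\cite{Ho}, \cite{Sch}). It is therefore natural to ask which functions $\alpha$ lead to optimal rates, and whether the logarithmic loss is needed.

We answer both questions. The loss relative to the minimax rate is governed by the ratio $\alpha^{-1}(1/n)/\alpha^{-1}(1/n^2)$. If this ratio is bounded, both penalties give the exact minimax rate, adaptively and at constant depth. This removes the factor $\log^7n$ for soft thresholding, and it covers the smooth, strictly increasing function $xe^{-1/x^2}$. If the ratio is unbounded, then for all large depths no tuning parameter gives the minimax rate. We also give necessary and sufficient conditions for a logarithmic loss and for a loss $n^{o(1)}$. Finally, for $\beta\geq2d$ we show that the least depth giving the exact rate is $2\lfloor\beta/(2d)\rfloor+1$. For comparison, the depth needed for optimal sparse approximation is located in \cite{PV} between constant multiples of $\beta/d$ and $(1+\beta/d)\log(2+\beta)$.

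\textit{Notation.} For a matrix $W$ and $q\in\{1,2\}$, $\|W\|_q$ is the $l_q$ norm of its entries. Scalar functions act on vectors and matrices entrywise. For functions, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_{2,P}$ is the norm of $L^2(P)$. Logarithms without a subscript are natural. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\alpha,L,\beta,\sigma,d,F$ and on fixed exponents, but never on $n$, $\lambda$, the widths, the design or $g_0$.

\section{Modified ReLU networks}

Let $\rho(x)=\max\{x,0\}$. Given a depth $L$ and a width vector $\p=(p_0,\dots,p_{L+1})$ with $p_0=d+1$ and $p_{L+1}=1$, a modified network with weight matrices $V_i\in\R^{p_{i+1}\times p_i}$ computes
$$g(\x)=V_L\cdot\rho\cdot\alpha(V_{L-1})\cdots\rho\cdot\alpha(V_0)\cdot(\x,1),\qquad\x\in[0,1]^d,$$
where the operations are performed from right to left. This is the definition of \cite{BS}, except that we append the coordinate $1$ to the input. Without it every network would vanish at the origin. Let $\G(L,\p,F)$ be the set of such networks with $\|g\|_\infty\leq F$. Throughout the paper $q\in\{1,2\}$ is fixed and
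$$\pen(g):=\sum_{i=0}^L\|V_i\|_q^q .$$

\begin{definition}
A \emph{modifier} is an odd, continuous, nondecreasing function $\alpha:\R\to\R$ with $|\alpha(x)|\leq|x|$ and $\liminf_{x\to\infty}\alpha(x)/x>0$. It is \emph{flat} if $\alpha(x)=o(x^m)$ as $x\downarrow0$ for every $m$.
\end{definition}

For a modifier $\alpha$ and $t\geq0$ put
$$\nu(t):=\min\{x\geq0:\alpha(x)=t\},\qquad\varphi(t):=\nu(t)^q,\qquad D_n:=\frac{\nu(1/n)}{\nu(1/n^2)} .$$
The function $\nu$ is increasing and $t\leq\nu(t)\leq C(1+t)$. The number $\varphi(t)$ is the least penalty at which a hidden connection of strength $t$ can be obtained. The modifier of \cite{BS} is soft thresholding, $\alpha(x)=\operatorname{sign}(x)\rho(|x|-1)$. For it $\nu(t)=1+t$, $t>0$.

\section{Main results}

We observe $n\geq3$ independent copies of $(\X,Y)$, where
$$Y=g_0(\X)+\epsilon .$$
The design distribution $P_\X$ on $[0,1]^d$ is arbitrary. The noise is independent of $\X$ and satisfies $\EX e^{t\epsilon}\leq e^{t^2\sigma^2/2}$ for all $t\in\R$, with a given $\sigma>0$. With $\beta_-:=\lceil\beta\rceil-1$, the function $g_0$ lies in the H\"older ball
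$$\mathcal C_d^\beta(F):=\bigg\{g:\ \sum_{|\gamma|\leq\beta_-}\|\partial^\gamma g\|_\infty+\sum_{|\gamma|=\beta_-}\sup_{\x\neq\z}\frac{|\partial^\gamma g(\x)-\partial^\gamma g(\z)|}{|\x-\z|_\infty^{\beta-\beta_-}}\leq F\bigg\}.$$
For $\lambda>0$ let $\hat g$ be any measurable minimizer of \eqref{min} over $\G(L,\p,F)$. Minimizers exist, since the criterion is continuous and coercive on a closed set of weights. Define
$$\Risk_n(\lambda):=\sup\EX\Big[\|\hat g-g_0\|_{2,P_\X}^2\Big],$$
where the supremum runs over all $g_0$, designs and noise distributions described above. This is the quantity bounded in Theorem 3.1 of \cite{BS}. The depth does not depend on $n$, whereas the widths may.

\begin{theorem}\label{main}
Let $\alpha$ be a modifier with $D_n=O(1)$ and let $L\geq3$. There is $\kappa_0=\kappa_0(\alpha,L,\sigma,d,F)$ such that the following holds. Let
$$\lambda=\kappa\,\frac{\log n}{n\,\nu(1/n)^q},\qquad\kappa_0\leq\kappa\leq\kappa_1 .$$
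Then for every $0<\beta<2d\lceil L/2\rceil$ and all widths $p_1,\dots,p_L\geq n^{d/(2\beta+d)}$,
$$\Risk_n(\lambda)\leq Cn^{-\frac{2\beta}{2\beta+d}},\qquad C=C(\alpha,L,\kappa_1,\beta,\sigma,d,F).$$
\end{theorem}

Thus, for soft thresholding, the lasso and ridge estimators with $\lambda=\kappa_0\log n/n$ are minimax optimal up to a constant. With widths at least $n$, one estimator serves all $\beta<2d\lceil L/2\rceil$. The next theorem shows that the condition on $\alpha$ cannot be weakened, and describes what remains true without it.

\begin{theorem}\label{char}
Let $\alpha$ be a modifier and let $\beta>0$. There is $L_0=L_0(\alpha,\beta,d)$ such that for every $L\geq L_0$ and all widths $p_1,\dots,p_L\geq n$, the loss factor
$$\Lambda_n:=n^{\frac{2\beta}{2\beta+d}}\inf_{\lambda>0}\Risk_n(\lambda)$$
has the following properties:
\begin{itemize}
\item[(i)] $\Lambda_n=O(1)$ if and only if $D_n=O(1)$;
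\item[(ii)] $\Lambda_n=O(\log^cn)$ for some $c$ if and only if $D_n=O(\log^cn)$ for some $c$;
\item[(iii)] $\Lambda_n=n^{o(1)}$ if and only if $\alpha$ is flat.
\end{itemize}
\end{theorem}

All cases occur. For $\alpha(x)=xe^{-1/x^2}$ we have $\nu(t)\sim\log^{-1/2}(1/t)$ as $t\downarrow0$, so the exact rate is attained with $\lambda$ of order $n^{-1}\log^{1+q/2}n$. If $\nu(t)=\exp(-(\log\log(1/t))^2)$ near $0$, the loss is unbounded but at most a power of $\log n$. If $\alpha(x)=\exp(-\log^2x)$ for small $x>0$, the exponent is optimal but no power of $\log n$ bounds the loss. For the identity, and for any modifier that behaves like a power of $x$ near $0$, even the exponent is lost.

The condition on the depth in Theorem \ref{main} is sharp as well.

\begin{theorem}\label{depth}
Let $\alpha$ be a modifier with $D_n=O(1)$, let $\beta>0$, $L\geq1$, $k=\lceil L/2\rceil$ and $p_1,\dots,p_L\geq n$. Then for all large $n$,
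$$\inf_{\lambda>0}\Risk_n(\lambda)\geq c\Big(\frac{\log n}{n}\Big)^{\frac{4k}{4k+1}} .$$
In particular, $\Lambda_n\to\infty$ whenever $\beta\geq2d\lceil L/2\rceil$.
\end{theorem}

\section{Proofs}

The proofs are arranged in four parts.
\begin{itemize}
\item Subsection 4.1 approximates smooth functions by sparse ordinary networks of depth $L$. The approximation gains a logarithm, and most of its weights are polynomially small.
\item Subsection 4.2 passes from ordinary to modified networks and back.
\item Subsection 4.3 states an oracle inequality and derives the upper bounds.
\item Subsection 4.4 proves lower bounds that hold for every $\lambda$. The mechanism is that a larger network can afford more amplification in its last layers, so it can store information in smaller and cheaper weights. Unless $D_n$ is bounded, a penalty that stops large networks from fitting the noise is too strong for the smaller networks that should fit the signal.
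\end{itemize}

\subsection{Sparse ReLU networks}

An ordinary network of depth $L$ is a map $W_L\cdot\rho\cdot W_{L-1}\cdots\rho\cdot W_0$. Its \emph{size} is its number of nonzero weights, and its \emph{gain} is $\Gamma=\prod_{i=0}^L\|W_i\|_2$. The gain bounds the Lipschitz constant. The entries of $W_0,\dots,W_{L-1}$ are the \emph{hidden} weights. For functions on $[0,1]^d$ the input is $(\x,1)$. For auxiliary functions of $t\in[0,1]$ we use the input $(1-t,t)$. The following rules will be used repeatedly.
\begin{itemize}
\item[(N1)] By positive homogeneity of $\rho$, the layers can be rescaled so that $\|W_i\|_2^2=\Gamma^{2/(L+1)}$ for all $i$. Multiplying the function by $a$ multiplies the gain by $|a|$.
\item[(N2)] When networks of the same depth $L$ are added, both the size and $\Gamma^{2/(L+1)}$ are subadditive. To see this, apply (N1) and place the networks in parallel.
\item[(N3)] The identity $y=\rho(y)-\rho(-y)$ adds one layer, and changes size and gain by bounded factors.
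\item[(N4)] A continuous function $\psi$ on $[0,1]$ with $M$ linear pieces and slope jumps $c_j$ at $t_j$ has a network of depth $1$, size at most $3(M+1)$ and gain at most $|\psi(0)|+|\psi(1)|+2\sum_j|c_j|$. Indeed,
$$\psi(t)=\psi(0)\rho(1-t)+\Big(\psi(1)-\sum_jc_j(1-t_j)\Big)\rho(t)+\sum_jc_j\rho\big((1-t_j)t-t_j(1-t)\big),$$
and we put the square root of the modulus of each coefficient in each of the two layers.
\end{itemize}

The first lemma shows that two extra layers allow one subnetwork to be reused on many intervals, with different amplitudes.

\begin{lemma}\label{copy}
Let $0=t_0<\dots<t_M=1$ have gaps at least $\vartheta$, and let $I_j=[t_j,t_{j+1}]$. Let $\J\subset\{0,\dots,M-1\}$ and $|a_j|\leq a$ for $j\in\J$. Suppose that $\psi(0)=\psi(1)=0$ and that $\psi$ has a network $\Psi$ of depth $L'$, size $s$ and gain $\Gamma$. Then the function equal to $a_j\psi((t-t_j)/|I_j|)$ on $I_j$, $j\in\J$, and to zero elsewhere, has a network of depth $L'+2$, size at most $C(|\J|+s)$ and gain at most $Ca|\J|\Gamma/\vartheta$, where $C=C(L')$.
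\end{lemma}
\begin{proof}
Split $\J$ into six classes according to $j\bmod3$ and the sign of $a_j$. By (N1) and (N2) we may assume that $a_j\geq0$ and that distinct elements of $\J$ differ by at least $3$. Let $\chi_j$ be the piecewise linear hat function that equals $1$ at $t_j$ and $0$ at the other knots, and put
$$u=\sum_{j\in\J}a_j\chi_j,\qquad v=\sum_{j\in\J}a_j\chi_{j+1}.$$
On $I_j$ with $j\in\J$ we have $(u,v)=a_j(1-y,y)$, where $y=(t-t_j)/|I_j|$. Hence $\Psi(u,v)=a_j\psi(y)$ there, by homogeneity. On every other interval one of $u,v$ vanishes, and $\Psi(u,0)=u\psi(0)=0$, $\Psi(0,v)=v\psi(1)=0$. By (N4) and (N1), the pair $(u,v)$ is computed with one hidden layer, size $C|\J|$ and gain $Ca|\J|/\vartheta$. Since $u,v\geq0$, they can serve as the second hidden layer, which we feed into $\Psi$.
\end{proof}

The next lemma is a variant of the sawtooth approximation of the square in \cite{Ya}, with wide and narrow layers alternating as in \cite{GKNV}. Write $e_i(t)=t^i-t$.

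\begin{lemma}\label{poly}
Let $k,M\geq1$ and $2\leq i<r$. There is a function $\tilde e_i$ vanishing at $0$ and $1$, with $\|\tilde e_i-e_i\|_\infty\leq CM^{-2k}$, that has a network of depth $2k-1$, size at most $CM$ and gain at most $C$. Here $C=C(k,r)$.
\end{lemma}
\begin{proof}
Let $\ell$ be the piecewise linear interpolant of $e_i$ at the points $j/M$. For $k=1$ take $\tilde e_i=\ell$ and use (N4). Let $k\geq2$. On the $j$th interval, in the local coordinate $y\in[0,1]$, the function $e_i-\ell$ is a polynomial of degree less than $r$ that vanishes at $0$ and $1$ and is bounded by $CM^{-2}$. So it equals $\sum_{m=2}^{r-1}a_{j,m}e_m(y)$ with $|a_{j,m}|\leq CM^{-2}$. Replace each $e_m$ by its approximation for $k-1$. This causes an error of at most $CM^{-2}M^{-2(k-1)}$. For each $m$, Lemma \ref{copy} gives depth $2k-1$, size $CM$ and gain $CM^{-2}\cdot M\cdot M=C$. Add these networks and $\ell$ by (N2) and (N3).
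\end{proof}

We now treat general univariate functions. The logarithm is gained by storing a small dictionary of local shapes, an idea used for Lipschitz functions in \cite{Ya}. The adaptive partition follows \cite{BiS}. We also use the theorem of \cite{BiS} that, for $r\geq2$, a bounded subset of the Sobolev space $W_1^r[0,1]$ has, for every $\varepsilon>0$, an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-1/r})$ elements.

\begin{lemma}\label{uni}
Let $L\geq3$, $r=2\lceil L/2\rceil$, $0<\eta<1$, $R\geq2$ and $0<A\leq B$. Let $h\in C^r[0,1]$ satisfy
$$\|h^{(i)}\|_{L^1}\leq AR^i,\qquad\|h^{(i)}\|_\infty\leq BR^i,\qquad0\leq i\leq r.$$
For every integer $M\geq R/\log R$ there is a network of depth $L$, size at most $CM$ and gain at most $CBR^{2+\eta}$ whose uniform distance from $h$ is at most $CA\big(R/(M\log R)\big)^r$. Here $C=C(L,\eta)$.
\end{lemma}
\begin{proof}
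The function $w=1+|h''|/(AR^2)+|h^{(r)}|/(AR^r)$ satisfies $1\leq w\leq3B/A$ and $\int_0^1w\leq3$. Divide $[0,1]$ into $M$ intervals $I_j=[t_j,t_{j+1}]$ on which $w$ has equal integrals. Then
$$\frac{A}{3BM}\leq|I_j|\leq\frac3M,\qquad\int_{I_j}|h^{(i)}|\leq\frac{3AR^i}{M},\quad i\in\{2,r\}.$$
Let $\ell$ be the piecewise linear interpolant of $h$ at the knots. The moduli of its slope jumps sum to at most $\|h''\|_{L^1}$, so (N4) gives size $CM$ and gain $CBR^2$. The functions $G_j(y)=(h-\ell)(t_j+|I_j|y)$ vanish at $0$ and $1$, and
$$\|G_j\|_\infty\leq\|G_j''\|_{L^1}\leq A(3R/M)^2,\qquad\|G_j^{(r)}\|_{L^1}\leq b:=A(3R/M)^r .$$
Write $G_j=Q_j+bH_j$, where $Q_j$ is the polynomial of degree less than $r$ that interpolates $G_j$ at the $r$ points $0,1/(r-1),\dots,1$.

\textit{The polynomial parts.} We have $Q_j=\sum_{i=2}^{r-1}a_{j,i}e_i$ with $|a_{j,i}|\leq CA(R/M)^2$. Apply Lemma \ref{poly} with $k=r/2-1\geq1$, and then Lemma \ref{copy}. This gives depth $r-1\leq L$, size $CM$ and gain at most $CA(R/M)^2\cdot M\cdot BM/A=CBR^2$. The error is at most $CAR^2M^{-r}$, and $R^2\leq C(R/\log R)^r$ because $r\geq4$.

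\textit{The remainders.} Each $H_j$ lies in the set $\mathcal H$ of functions $H\in C^r[0,1]$ that vanish at the $r$ interpolation points and have $\|H^{(r)}\|_{L^1}\leq1$. By Rolle's theorem, $\|H^{(i)}\|_\infty\leq1$ for $i<r$. Therefore $\mathcal H$ contains a $C\log^{-r}R$-net with at most $R^{\eta/3}$ elements. Replace each element of the net by its piecewise linear interpolant on $\lceil\log^rR\rceil$ equal intervals. We obtain a $C\log^{-r}R$-net of functions that vanish at $0$ and $1$ and have depth $1$, size $C\log^rR$ and gain at most $2$.

Group the indices $j$ according to the element of this net nearest to $H_j$, and apply Lemma \ref{copy} to each group with $a_j=b$. Each group has depth $3$ and gain at most
$$Cb\cdot M\cdot BM/A\leq CBR^2(R/M)^{r-2}\leq CBR^2\log^{r-2}R .$$
By (N2), the sum over the groups has size at most $C(M+R^{\eta/3}\log^rR)\leq CM$ and gain at most $CR^{2\eta/3}BR^2\log^{r-2}R\leq CBR^{2+\eta}$. Its error is at most $Cb\log^{-r}R$.

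It remains to add the networks for $\ell$, the polynomial parts and the remainders, by (N2) and (N3).
\end{proof}

The passage to $d$ variables costs no depth, because it uses ridge functions. We need the following result of Petrushev (\cite{Pe}, Theorem 3.1). Let $d\geq2$, let $\mathbb B$ and $\mathbb S$ be the unit ball and the unit sphere of $\R^d$, and let $U_m$ be the orthonormal polynomials for the weight $(1-t^2)^{(d-1)/2}$ on $[-1,1]$. For a polynomial $Q$ of degree at most $R$ put $A_m(\omega)=\int_{\mathbb B}Q(\z)U_m(\omega\cdot\z)\,d\z$. Then
\begin{equation}\label{pet}
Q(\z)=\sum_{m=0}^Rc_m\int_{\mathbb S}A_m(\omega)U_m(\omega\cdot\z)\,d\omega,\qquad\int_{\mathbb B}Q^2=\sum_{m=0}^Rc_m\int_{\mathbb S}A_m^2,
\end{equation}
where $c_m=(m+1)\cdots(m+d-1)/(2(2\pi)^{d-1})$.

\begin{lemma}\label{ridge}
Let $Q$ be a polynomial on $\R^d$ of degree at most $R$, $R\geq2$, bounded by $1$ on the unit ball. Then $Q(\z)$ is a sum of at most $CR^{d-1}$ terms $h(\omega\cdot\z)$, where $\omega$ is a unit vector and $h$ is a polynomial with
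$$\|h^{(i)}\|_{L^1[-1/2,1/2]}\leq CR^{i-(d-1)/2},\qquad\|h^{(i)}\|_{L^\infty[-1/2,1/2]}\leq CR^i,\qquad0\leq i\leq r.$$
Here $C=C(d,r)$.
\end{lemma}
\begin{proof}
For $d=1$ apply Bernstein's inequality to $Q(\cos\theta)$. For $d\geq2$ let $h_\omega=\sum_mc_mA_m(\omega)U_m$, and let $E(\omega)=\sum_mc_m^2A_m(\omega)^2$ be its squared weighted $L^2$ norm. By \eqref{pet},
$$Q(\z)=\int_{\mathbb S}h_\omega(\omega\cdot\z)\,d\omega,\qquad\int_{\mathbb S}E\leq CR^{d-1}.$$
Both integrands are polynomials in $\omega$ of degree at most $2R$. On $\mathbb S$ these polynomials form a space of dimension at most $CR^{d-1}$. By Carath\'eodory's theorem, there is a cubature formula exact on this space, with at most $CR^{d-1}$ nodes $\omega_j$ and positive weights $w_j$. Thus $Q(\z)=\sum_jw_jh_{\omega_j}(\omega_j\cdot\z)$, and the Cauchy--Schwarz inequality gives $\sum_jw_jE(\omega_j)^{1/2}\leq CR^{(d-1)/2}$.

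Split the $j$th term into $\lceil R^{(d-1)/2}w_jE(\omega_j)^{1/2}\rceil$ equal parts. There are still at most $CR^{d-1}$ terms, and each profile $h$ now has weighted norm at most $R^{-(d-1)/2}$. The trigonometric polynomial $T(\theta)=h(\cos\theta)\sin^d\theta$ has degree at most $R+d$ and $L^2$ norm at most $CR^{-(d-1)/2}$. From its Fourier expansion,
$$\|T^{(i)}\|_{L^2}\leq CR^{i-(d-1)/2},\qquad\|T^{(i)}\|_\infty\leq CR^{i+1/2-(d-1)/2}\leq CR^i .$$
Now differentiate $h(t)=T(\arccos t)(1-t^2)^{-d/2}$ on $[-1/2,1/2]$.
\end{proof}

Adding the errors of the ridge terms by the triangle inequality would lose a factor $R^{(d-1)/2}$. To avoid this we make the errors independent and almost centered, by randomizing a telescoping sum as in \cite{RG}.

\begin{theorem}\label{approx}
Let $L\geq3$, $0<\beta<2d\lceil L/2\rceil$ and $\zeta=\min\{\beta,1\}/(8d)$. There are $C$ and $S_0$, depending only on $L,\beta,d,F$, with the following property. For every $g_0\in\mathcal C_d^\beta(F)$, every distribution $P$ on $[0,1]^d$ and every $S\geq S_0$ there is a network $f$ of depth $L$ and size at most $CS$ such that
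$$\sum_{i=0}^L\|W_i\|_2^2\leq CS^{1-\zeta},\qquad\|f\|_\infty\leq F,\qquad\|f-g_0\|_{2,P}\leq C(S\log S)^{-\beta/d}.$$
\end{theorem}
\begin{proof}
It suffices to treat $f_0\in\mathcal C_d^\beta(1)$ in place of $g_0$, with $\|f-f_0\|_\infty\leq1/2$ in place of $\|f\|_\infty\leq F$. Indeed, let $F'=F-\|g_0\|_\infty$. The definition of the ball gives $\|g_0-g_0(0)\|_\infty\leq F'$, so $g_0=g_0(0)+2F'f_0$ with $f_0\in\mathcal C_d^\beta(1)$. The network $g_0(0)+2F'f$ then has all the required properties.

\textit{Decomposition.} Let $r=2\lceil L/2\rceil$ and choose $0<\gamma<d$ with $r(d-\gamma)>\beta$. Let $J$ be the least integer with $2^{Jd}\geq S\log S$, and let $R_j=2^j$. The map $\z=(\x-(\frac12,\dots,\frac12))/\sqrt d$ sends the cube into the ball of radius $1/2$. By Whitney's theorem, $f_0$ extends to $\R^d$ with H\"older norm at most $C$. By Jackson's theorem, the extension is within $CR_j^{-\beta}$ of a polynomial of degree at most $R_j$ on the ball $|\z|\leq1$. Taking differences, we get polynomials $Q_j$ of degree at most $R_j$, bounded by $CR_j^{-\beta}$ on this ball, with
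$$\Big\|f_0-\sum_{j=1}^JQ_j\Big\|_\infty\leq C2^{-J\beta}.$$
By Lemma \ref{ridge}, $Q_j$ is a sum of at most $CR_j^{d-1}$ terms $h(t)$ with $t=\frac12+\omega\cdot\z\in[0,1]$. Each $h$ satisfies the assumptions of Lemma \ref{uni} with $R=R_j$, $A=CR_j^{-\beta-(d-1)/2}$ and $B=CR_j^{-\beta}$. The vector $(1-t,t)$ is a bounded linear image of $(\x,1)$, so substituting it changes sizes and gains by bounded factors.

Put $\eta=\min\{\beta,1\}/2$ and $M_j=\lceil2^{(d-\gamma)(J-j)}R_j/\log R_j\rceil$. For a term $h$ of level $j$ and $l\geq0$, let $h_l$ be the network of Lemma \ref{uni} with $M=2^lM_j$. Its gain is at most $CR_j^{2-\eta}$, and
$$\|h_l-h\|_\infty\leq4^{-l}\varepsilon_j,\qquad\varepsilon_j:=CR_j^{-\beta-(d-1)/2}2^{-r(d-\gamma)(J-j)} .$$
Since $r(d-\gamma)>\beta$,
\begin{equation}\label{errs}
\sum_{j=1}^JR_j^{(d-1)/2}\varepsilon_j\leq C2^{-J\beta}.
\end{equation}

\textit{Randomization.} Replace each term $h$ of level $j$ by
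$$\tilde h=h_0+\sum_{l=1}^{dj}3^l\xi_l(h_l-h_{l-1}),$$
where the $\xi_l$ are Bernoulli variables with means $3^{-l}$, independent over $l$ and over the terms. Then $\EX\tilde h=h_{dj}$ and $\|\tilde h-h_0\|_\infty\leq15\varepsilon_j$. Let $f$ be the sum of all $\tilde h$, assembled by (N2) without the summands that have $\xi_l=0$. Its expected size is at most
$$C\sum_{j=1}^JR_j^{d-1}M_j\sum_{l\geq0}(2/3)^l\leq C2^{Jd}\sum_{j=1}^J\frac{2^{-\gamma(J-j)}}{j}\leq\frac{C2^{Jd}}{J}\leq CS.$$
As $2/(L+1)\leq1/2$, its gain satisfies
$$\EX\Gamma^{2/(L+1)}\leq C\sum_{j=1}^JR_j^{d-1}R_j^{1-\eta/2}\sum_{l\geq0}3^{-l/2}\leq C2^{J(d-\eta/2)}\leq CS^{1-\zeta}.$$
By \eqref{errs}, for every $\x$,
$$|\EX f(\x)-f_0(\x)|\leq C2^{-J\beta}+C\sum_{j=1}^JR_j^{d-1}4^{-dj}\varepsilon_j\leq C2^{-J\beta}.$$
By \eqref{errs} and Hoeffding's inequality,
\begin{equation}\label{hoeff}
\mathbb P\big(|f(\x)-\EX f(\x)|>u\big)\leq2\exp(-c\,2^{2J\beta}u^2),\qquad u>0.
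\end{equation}
Hence $\EX\|f-f_0\|_{2,P}^2\leq C2^{-2J\beta}$.

By Markov's inequality, with probability at least $1/4$ the size, $\Gamma^{2/(L+1)}$ and $\|f-f_0\|_{2,P}^2$ are all at most four times the above bounds. On this event the Lipschitz constant of $f$ is at most $CS^{(L+1)/2}$. So $\|f-f_0\|_\infty$ exceeds the maximum of $|f-f_0|$ over a fixed grid of $S^C$ points by at most $1/4$. By \eqref{hoeff} and a union bound, this maximum is at most $1/4$ with probability tending to $1$ as $S\to\infty$. Choose an outcome in both events and apply (N1).
\end{proof}

We close the subsection with two known limitations of sparse networks. Part (a) is a version of Lemma 5 of \cite{SH}, and the count of linear pieces behind part (b) is due to \cite{GKNV}. We will use the following consequence of changing one layer at a time. If all matrices of two networks have Frobenius norm at most $K$, and corresponding matrices differ by at most $\vartheta$ in this norm, then
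\begin{equation}\label{pert}
\|f-f'\|_\infty\leq(L+1)\sqrt{d+1}\,\vartheta K^L .
\end{equation}

\begin{lemma}\label{sparse}
Let $s\geq1$ be an integer. Consider the networks of depth $L$ and of any widths that have at most $s$ nonzero hidden weights.
\begin{itemize}
\item[(a)] Let $K\geq1$ and $0<\varepsilon\leq1$. Those with all weights in $[-K,K]$ are covered by $\exp(Cs\log(2sK/\varepsilon))$ balls of radius $\varepsilon$ in the supremum norm.
\item[(b)] Each of them satisfies $\int_{[0,1]^d}(f(\x)-ax_1^2)^2d\x\geq a^2(4s)^{-4\lceil L/2\rceil}/180$ for all $a\in\R$.
\end{itemize}
\end{lemma}
\begin{proof}
A unit without incoming weights is identically zero, so we may assume that every hidden layer has $s$ units.

(a) There are now at most $2s$ nonzero weights, in at most $(d+L+1)s^2$ possible positions. Round them towards zero to multiples of $c\varepsilon(sK)^{-L-1}$ and use \eqref{pert}.

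(b) Fix $x_2,\dots,x_d$. Let $T_l$ be the sum, over the units of layer $l$, of their numbers of breakpoints in $x_1$. Then $T_0=0$ and $T_1\leq s$. Applying $\rho$ to a function with $b$ breakpoints gives at most $2b+1$. So each unit of layer $l$ has at most $2T_{l-1}+1$ breakpoints. At most $s$ connections enter layer $l+1$, whence $T_{l+1}\leq s(4T_{l-1}+3)$. It follows that $f$ has at most $T_L+1\leq(4s)^{\lceil L/2\rceil}$ linear pieces. The squared $L^2$ distance of $x_1^2$ from the affine functions on an interval of length $y$ is $y^5/180$. Sum over the pieces, use convexity of $y^5$, and integrate over the other coordinates.
\end{proof}

\subsection{Modified ReLU networks}

For $0<a<b$ define
$$\Delta_n(a,b):=\frac{\varphi(n^{-a})}{\varphi(n^{-b})}\geq1,\qquad\text{so that}\quad\Delta_n(1,2)=D_n^q .$$

\begin{lemma}\label{nu}
\begin{itemize}
\item[(a)] A modifier is flat if and only if for every $\eta>0$ there is $c>0$ with $\varphi(t)\geq ct^\eta$ on $(0,1]$. In that case $\Delta_n(a,b)=n^{o(1)}$.
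\item[(b)] If $\Delta_n(a,b)$ is bounded, or bounded by a power of $\log n$, for one pair $0<a<b$, then the same holds for every pair, and $\alpha$ is flat.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\alpha(\nu(t))=t$ and $\nu(\alpha(x))\leq x$. For (b), suppose that $\Delta_n(a,b)\leq C\log^mn$ with $m\geq0$, and fix $1<\theta<b/a$. For small $t$ the integer $n=\lfloor t^{-1/a}\rfloor$ satisfies $t\leq n^{-a}$ and $t^\theta\geq n^{-b}$. Hence $\varphi(t)/\varphi(t^\theta)\leq C\log^m(1/t)$. Multiplying these bounds at $t,t^\theta,t^{\theta^2},\dots$, we get the same bound for any fixed exponent in place of $\theta$, with a multiple of $m$ in place of $m$. This proves the first claim. It also shows that for every $\eta>0$ there is $t_0\in(0,1)$ with $\varphi(t)\geq t^{\eta/2}\varphi(\sqrt t)$ for $t\leq t_0$. Iteration gives $\varphi(t)\geq t^\eta\varphi(t_0)$.
\end{proof}

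The following proposition replaces the inclusions between sparse and modified networks in Proposition 4.1 of \cite{BS}. Those inclusions are not available for a strictly increasing $\alpha$, since a small penalty then forces no weight to vanish.

\begin{proposition}\label{conv}
Let $0<\tau\leq1$.
\begin{itemize}
\item[(a)] Let $f$ be an ordinary network of size at most $s$ with $\sum_i\|W_i\|_2^2\leq w$. For any widths $p_1,\dots,p_L\geq s$, it equals a modified network $g$ of the same depth with $\pen(g)\leq s\varphi(\tau)+Cw/\tau^2$.
\item[(b)] Let $\alpha$ be flat, $0<\eta<1$ and $K\geq1$, and let $g$ be a modified network with $\pen(g)\leq K$. There is an ordinary network $f$ of the same depth, with weights in $[-K,K]$ and at most $\pen(g)/\varphi(\tau)$ nonzero hidden weights, such that $\|f-g\|_\infty\leq C\tau^{1-\eta}K^{L/q+1}$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Remove the units without incoming weights and pad the matrices with zeros. Replace each hidden weight $y$ by $\operatorname{sign}(y)\nu(|y|)$. Every weight $y$, including those of the output layer, contributes at most $\varphi(|y|)$ to the penalty. This is at most $\varphi(\tau)$ if $|y|\leq\tau$, and at most $C(1+|y|)^2\leq Cy^2/\tau^2$ otherwise.

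(b) The matrices $\alpha(V_0),\dots,\alpha(V_{L-1}),V_L$ have Frobenius norms at most $K^{1/q}$. Obtain $f$ by deleting all hidden entries $y=\alpha(v)$ with $|y|\leq\tau$. Each remaining hidden entry has $|v|^q\geq\varphi(\tau)$. By Lemma \ref{nu}(a), each deleted entry has
$$y^2\leq\tau^{2-2\eta}|y|^{2\eta}\leq C\tau^{2-2\eta}\varphi(|y|)\leq C\tau^{2-2\eta}|v|^q .$$
So each matrix changes by at most $C\tau^{1-\eta}\sqrt K$ in Frobenius norm, and \eqref{pert} applies.
\end{proof}

\subsection{Oracle inequality}

\begin{lemma}\label{oracle}
Let $\alpha$ be flat and $b=2L+4$. There is $\kappa_*=\kappa_*(\alpha,L,\sigma,d,F)$ such that, for all widths, all $g_0$ with $\|g_0\|_\infty\leq F$ and all $\lambda\geq\kappa_*\log n/(n\varphi(n^{-b}))$,
$$\EX\Big[\|\hat g-g_0\|_{2,P_\X}^2\Big]\leq4\inf_{g\in\G(L,\p,F)}\Big[\|g-g_0\|_{2,P_\X}^2+\lambda\pen(g)\Big]+\frac{C\log n}{n}.$$
\end{lemma}
The proof is given in the Appendix. From now on we write
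$$\delta:=\frac{d}{2\beta+d},\qquad\text{so that}\quad1-\delta=\frac{2\beta}{2\beta+d}.$$

\begin{proposition}\label{upper}
Let $\alpha$ be flat, $L\geq3$, $0<\beta<2d\lceil L/2\rceil$ and $p_1,\dots,p_L\geq n^\delta$. Put $a=\zeta\delta/8$, with $\zeta$ from Theorem \ref{approx}, and $b=2L+4$. If $\kappa_*\leq\lambda n\varphi(n^{-b})/\log n\leq\kappa_1$, then
$$\Risk_n(\lambda)\leq C\big(\Delta_n(a,b)/n\big)^{1-\delta},$$
where $C$ also depends on $\kappa_1$.
\end{proposition}
\begin{proof}
As $\Risk_n(\lambda)\leq4F^2$, we may assume that $n$ is large. Let $\Delta=\Delta_n(a,b)=n^{o(1)}$ and $S=(n/\Delta)^\delta/\log n\geq n^{\delta/2}$. The network of Theorem \ref{approx} with $P=P_\X$ has size at most $CS\leq n^\delta$ and squared error at most $C(\Delta/n)^{1-\delta}$. By Proposition \ref{conv}(a) with $\tau=n^{-a}$, it equals some $g\in\G(L,\p,F)$ with
$$\pen(g)\leq CS\varphi(n^{-a})+CS^{1-\zeta}n^{2a}\leq CS\big(\varphi(n^{-a})+n^{-2a}\big)\leq CS\varphi(n^{-a}).$$
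Thus $\lambda\pen(g)\leq CS\Delta\log n/n=C(\Delta/n)^{1-\delta}$, and Lemma \ref{oracle} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{nu}, $\alpha$ is flat, $\Delta_n(a,b)=O(1)$ and $c\varphi(1/n)\leq\varphi(n^{-b})\leq\varphi(1/n)$. Take $\kappa_0=\kappa_*/c$ and apply Proposition \ref{upper}.
\end{proof}

\subsection{Lower bounds}

In this subsection all hidden widths are at least $n$, and $n$ is large. The threshold for $n$ never depends on $\lambda$. Given $0<\theta<1$ and $\eta>0$, put
$$r=\lfloor n^{\theta/2}\rfloor,\qquad N=r^2,\qquad u=\sqrt{\eta\log n},\qquad y_*=\sigma u\sqrt{2N/n},$$
and let $\x_j=(j/N,0,\dots,0)$ for $0\leq j<N$. Note that $y_*\to0$. We say that the networks \emph{interpolate at cost} $(U,U')$ if for every $(y_j)\in[0,y_*]^N$ there is $g\in\G(L,\p,F)$ with
$$g(\x_j)=y_j\ \text{ for all }j,\qquad\pen(g)\leq U\cdot\#\{j:y_j\neq0\}+U' .$$
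Cheap interpolation forces the estimator to fit the noise.

\begin{lemma}\label{over}
Suppose that the networks interpolate at cost $(U,U')$, where $\lambda U\leq\sigma^2\eta\log n/(2n)$ and $\lambda U'\leq n^{\theta-\eta-1}$. Then $\Risk_n(\lambda)\geq n^{\theta-2\eta-1}$.
\end{lemma}
\begin{proof}
Let $g_0=0$, let $\epsilon\sim N(0,\sigma^2)$, and let $P_\X$ be uniform on the points $\x_j$. Let $n_j$ be the number of observations at $\x_j$. By Chernoff's bound, the event $\mathcal E$ that $n/(2N)\leq n_j\leq2n/N$ for all $j$ has probability at least $1/2$. Given a design in $\mathcal E$, the variables $Z_j=(\sigma\sqrt{n_j})^{-1}\sum_{i:\X_i=\x_j}\epsilon_i$ are independent and standard normal. The estimator minimizes
$$\mathcal K(g)=\frac1n\sum_j\big(n_jg(\x_j)^2-2\sigma\sqrt{n_j}Z_jg(\x_j)\big)+\lambda\pen(g).$$
Let $\J=\{j:Z_j>u\}$. Interpolating the values $\sigma u/\sqrt{n_j}$ for $j\in\J$ and $0$ for $j\notin\J$, we get
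$$\mathcal K(\hat g)\leq-\frac{\sigma^2u^2|\J|}{n}+\lambda U|\J|+\lambda U'\leq-\frac{\sigma^2u^2|\J|}{2n}+\lambda U' .$$
On the other hand, $\mathcal K(\hat g)\geq-2\sigma\sqrt{2/n}\,(\sum_jZ_j^2)^{1/2}\|\hat g\|_{2,P_\X}$ on $\mathcal E$. We have $\mathbb P(N(0,1)>u)\geq n^{-\eta}$ for large $n$. Integrating over $\mathcal E$ and using the Cauchy--Schwarz inequality, we obtain
$$2\sigma\sqrt{2N/n}\,\big(\EX\|\hat g\|_{2,P_\X}^2\big)^{1/2}\geq\frac{\sigma^2u^2Nn^{-\eta}}{4n}-n^{\theta-\eta-1}\geq cn^{\theta-\eta-1}\log n .$$
Since $N\leq n^\theta$, the claim follows.
\end{proof}

The next construction stores all values in a single layer, at an arbitrarily small scale.

\begin{lemma}\label{store}
Let $L\geq5$ and $0<\tau,\tau'\leq1$. For every modifier, the networks interpolate at cost
$$U=\varphi(\tau),\qquad U'=Cr\varphi(\tau')+C\Big(\frac{n^5}{\tau\tau'^5}\Big)^{q/(L-4)} .$$
\end{lemma}
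\begin{proof}
Put $t=Nx_1$ and $s_i=\rho(t-ir+1)-\rho(t-ir)$ for $0\leq i\leq r$. Then $1\geq s_0\geq\dots\geq s_r\geq0$. The first hidden layer consists of the units that appear in the $s_i$, one of which is $\rho(t)=t$. The first two layers also carry the constant $1$. With $0\leq i,l<r$, layers two to five consist of the units
\begin{align*}
&E_i=\rho(s_i-s_{i+1}),\qquad z=\rho\Big(t-r\sum_{i=1}^{r-1}s_i\Big);\\
&A_l=\rho\Big(\tau\sum_iy_{ir+l}E_i\Big),\qquad\rho(z-l),\qquad\rho(l-z);\\
&B_l=\rho\big(A_l-2\tau y_*\rho(z-l)-2\tau y_*\rho(l-z)\big);\\
&H=\rho\Big(\sum_lB_l\Big).
\end{align*}
At the point $\x_{ir+l}$ we have $E_i=1$, all other $E_{i'}$ vanish, and $z=l$. Hence $H=\tau y_{ir+l}$ there. At an arbitrary point $\sum_iE_i\leq1$, so $A_l\leq\tau y_*$, and $B_l>0$ requires $|z-l|<1/2$. Thus $0\leq H/\tau\leq y_*\leq F$ everywhere.

The five matrices contain the entries $\tau y_j$ and at most $Cr$ other nonzero entries, each of modulus at most $n$. Multiply each of these matrices by $\tau'/n$. The entries of the first kind are then bounded by $\tau$, and the others by $\tau'$. Let each of the remaining $L-4$ matrices have the single nonzero entry $(n^5/(\tau\tau'^5))^{1/(L-4)}$. The resulting network computes $H/\tau$. A weight $y$ costs at most $\varphi(|y|)$, and $\varphi(y)\leq Cy^q$ for $y\geq1$.
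\end{proof}

\begin{proposition}\label{lowflat}
Let $\alpha$ be flat and $\beta>0$. There is $L_1=L_1(\beta,d)$ such that for every $L\geq L_1$ there are $0<a<b$ with
$$\inf_{\lambda>0}\Risk_n(\lambda)\geq c\big(\Delta_n(a,b)/n\big)^{1-\delta}\qquad\text{for all large }n.$$
\end{proposition}
\begin{proof}
Put $\eta=(1-\delta)/6$, $\theta=1-\eta$ and
$$a=\frac{(\delta+\eta)(L/q+1)+1}{1-\eta},\qquad b=\frac{(1-3\eta)(L-4)}{q}-5 .$$
Since $(1-\eta)(1-3\eta)>1-4\eta>\delta+\eta$, there is $L_1\geq5$ such that $a<b$ for $L\geq L_1$. Write $\Delta=\Delta_n(a,b)=n^{o(1)}$ and
$$\lambda_0=\frac{\sigma^2\eta\log n}{2n\varphi(n^{-b})}=n^{-1+o(1)} .$$

\textit{Case $\lambda\leq\lambda_0$.} Lemma \ref{store} with $\tau=n^{-b}$ and $\tau'=1$ gives $U=\varphi(n^{-b})$ and $U'\leq C\sqrt n+Cn^{1-3\eta}\leq Cn^{1-3\eta}$. Hence $\lambda U'\leq n^{-2\eta}$, and Lemma \ref{over} gives $\Risk_n(\lambda)\geq n^{-3\eta}$. This exceeds $(\Delta/n)^{1-\delta}=n^{-6\eta+o(1)}$.

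\textit{Case $\lambda>\lambda_0$.} Let $P_\X$ be uniform on the cube and $\epsilon=0$. Let $m=\lceil C_1(n/\Delta)^{1/(2\beta+d)}\rceil$, with $C_1\geq1$ to be chosen. Take $m^d$ smooth bumps of height $cm^{-\beta}$, supported on the disjoint cubes of side $1/m$. By the Varshamov--Gilbert bound (see \cite{Ts}, Section 2.6), the sums over subsets of these bumps include at least $2^{m^d/8}$ functions in $\mathcal C_d^\beta(F)$ that are bounded by $Cm^{-\beta}$ and have mutual $L^2$ distances at least $c_1m^{-\beta}$.

If $g_0$ is one of these functions, comparison with the zero network gives $\lambda\pen(\hat g)\leq Cm^{-2\beta}$. So $\hat g$ always lies in the set
$$\G_0=\big\{g\in\G(L,\p,F):\ \pen(g)\leq Cm^{-2\beta}/\lambda_0\big\}.$$
The bound on the penalty here is at most $K:=n^{\delta+\eta}$. Apply Proposition \ref{conv}(b) with $\tau=n^{-a}$. By the choice of $a$, every $g\in\G_0$ is within $C/n$ of a network with weights in $[-K,K]$ and with at most
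$$\frac{Cm^{-2\beta}}{\lambda_0\varphi(n^{-a})}\leq\frac{Cnm^{-2\beta}}{\Delta\log n}\leq\frac{CC_1^{-2\beta-d}m^d}{\log n}$$
nonzero hidden weights. By Lemma \ref{sparse}(a), $\G_0$ is covered by $\exp(CC_1^{-2\beta-d}m^d+C\log n)$ balls of radius $C/n$, where $C$ does not depend on $C_1$. For a large fixed $C_1$ and all large $n$, this number is less than $2^{m^d/8}$.

Since $1/n=o(m^{-\beta})$, each ball comes within $L^2$ distance $c_1m^{-\beta}/3$ of at most one of the separated functions. So one of them is at distance at least $c_1m^{-\beta}/3$ from all of $\G_0$. Taking it as $g_0$ gives $\Risk_n(\lambda)\geq cm^{-2\beta}\geq c(\Delta/n)^{1-\delta}$.
\end{proof}

\begin{proposition}\label{lownot}
Let $\alpha$ be a modifier that is not flat, and let $0<\gamma<1$. There is $L_2=L_2(\alpha,\gamma)$ such that for every $L\geq L_2$ we have $\inf_{\lambda>0}\Risk_n(\lambda)\geq n^{-\gamma}$ for infinitely many $n$.
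\end{proposition}
\begin{proof}
There is $m\geq1$ such that $\alpha(x)\geq x^m$ along a sequence $x\downarrow0$. For the corresponding $n=\lceil1/x\rceil$ we have $\nu(n^{-m})\leq x\leq2/n$. We consider only these $n$. Put $\eta=\gamma/6$ and $\theta=1-\eta$. By Lemma \ref{store} with $\tau=\tau'=n^{-m}$, every vector in $[0,y_*]^N$ is interpolated with penalty at most
$$CN(2/n)^q+Cn^{(5+6m)q/(L-4)} .$$
For $L\geq L_2$, with a suitable $L_2\geq5$, and for large $n$, this is at most $n^\eta$. So the networks interpolate at cost $(0,n^\eta)$. If $\lambda\leq n^{-3\eta}$, Lemma \ref{over} gives $\Risk_n(\lambda)\geq n^{-3\eta}$.

If $\lambda>n^{-3\eta}$, take $\epsilon=0$ and the constant function $g_0=2n^{-3\eta}$. Comparison with the zero network gives $\pen(\hat g)\leq4n^{-3\eta}$. Therefore $\|\hat g\|_\infty\leq\sqrt{d+1}\,\pen(\hat g)^{(L+1)/q}\leq n^{-3\eta}$, and $\Risk_n(\lambda)\geq n^{-6\eta}=n^{-\gamma}$.
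\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{char}}]
Suppose that $\alpha$ is not flat, and take $L_0=L_2(\alpha,(1-\delta)/2)$. By Proposition \ref{lownot}, $\Lambda_n\geq n^{(1-\delta)/2}$ infinitely often, so all three statements about $\Lambda_n$ fail. By Lemma \ref{nu}(b), all three conditions on $\alpha$ fail too.

Suppose that $\alpha$ is flat, and take $L_0\geq L_1$ with $\beta<2d\lceil L_0/2\rceil$. By Propositions \ref{upper} and \ref{lowflat}, there are $0<a<b$ and $0<a'<b'$ such that, for large $n$,
$$c\,\Delta_n(a',b')^{1-\delta}\leq\Lambda_n\leq C\,\Delta_n(a,b)^{1-\delta}.$$
Lemma \ref{nu}(b) now gives (i) and (ii), and Lemma \ref{nu}(a) gives $\Lambda_n=n^{o(1)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{depth}}]
Write $\varphi_n=\varphi(1/n)$. By Lemma \ref{nu}, $\varphi_n=n^{o(1)}$, and $\varphi(n^{-a})$ is of the same order as $\varphi_n$ for every fixed $a>0$.

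Take $\theta=1/4$ and $\eta=1/100$. Let $(y_j)\in[0,y_*]^N$ have $s\geq1$ nonzero entries. Its piecewise linear interpolant in $x_1$, with value $0$ at $x_1=1$, is bounded by $y_*$. By (N4) and (N3) it has a network of depth $L$, size $Cs$ and gain at most $CsNy_*\leq sn^{-1/9}$. By (N1) we may assume that $\sum_i\|W_i\|_2^2\leq Cs\tau^4$, where $\tau=n^{-1/(18(L+1))}$. Proposition \ref{conv}(a) now shows that the networks interpolate at cost $(C\varphi_n,0)$. By Lemma \ref{over} there is $c_2>0$ such that $\lambda\leq c_2\log n/(n\varphi_n)$ implies $\Risk_n(\lambda)\geq n^{-0.77}$. This is more than claimed, since $4k/(4k+1)\geq0.8$.

Let now $\lambda>c_2\log n/(n\varphi_n)$. Take the uniform design, $\epsilon=0$ and $g_0(\x)=Fx_1^2/5$, which lies in $\mathcal C_d^\beta(F)$ for every $\beta$. Let $M=\lceil(n/\log n)^{1/(4k+1)}\rceil$. By Lemma \ref{poly}, the function $F(x_1+\tilde e_2(x_1))/5$ is within $CM^{-2k}$ of $g_0$ and has a network of depth $L$, size $CM$ and bounded gain. By (N1) and Proposition \ref{conv}(a) with $\tau=M^{-1/4}$, it belongs to $\G(L,\p,F)$ with penalty at most $CM\varphi_n$. Comparing $\hat g$ with it, we find
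$$\pen(\hat g)\leq CM^{-4k}/\lambda+CM\varphi_n\leq CM\varphi_n .$$
Apply Proposition \ref{conv}(b) with $K=n$, $\tau=n^{-2L-4}$ and exponent $1/2$. It shows that $\hat g$ is within $C/n$ of a network with at most $CM$ nonzero hidden weights. By Lemma \ref{sparse}(b), $\|\hat g-g_0\|_{2,P_\X}\geq cM^{-2k}-C/n\geq cM^{-2k}$, which proves the bound.

Finally, $\beta\geq2dk$ is equivalent to $2\beta/(2\beta+d)\geq4k/(4k+1)$, so in this case $\Lambda_n\to\infty$.
\end{proof}

\begin{remark}
The lower bounds concern the worst case over the model of Section 3. Their proofs use discrete designs for small $\lambda$ and noiseless data for large $\lambda$. Theorem \ref{char} makes no claim for depths below $L_0$, where other modifiers may work for particular values of $\beta$; compare the results of \cite{YZ} for one hidden layer. When $D_n=O(1)$, Theorems \ref{main} and \ref{depth} determine the least depth for every $\beta\geq2d$. For $\beta<2d$ three hidden layers suffice, and we do not decide whether fewer give the exact rate.
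\end{remark}

\section{Appendix}

The proof of Lemma \ref{oracle} is a complexity regularization argument in the style of \cite{Ba}. It uses exponential moments in place of a truncation of the responses, which avoids additional logarithms.

\begin{proof}[Proof of Lemma \ref{oracle}]
Let $\mathrm P_n$ denote the empirical mean. For $g\in\G(L,\p,F)$ put $h=g-g_0$ and
$$\ell_g=(Y-g(\X))^2-(Y-g_0(\X))^2=h(\X)^2-2\epsilon h(\X),\qquad T(g)=\tfrac14\|h\|_{2,P_\X}^2-\mathrm P_n\ell_g .$$
Let $t=1/(4\sigma^2+4F^2)$. Since $|h|\leq2F$,
$$\EX(e^{-t\ell_g}\mid\X)\leq e^{-th^2+2t^2\sigma^2h^2}\leq e^{-th^2/2}\leq1-th^2/4 .$$
By independence of the observations,
\begin{equation}\label{mgf}
\EX e^{ntT(g)}\leq1 .
\end{equation}

Let $Z=\sup_g[T(g)-\lambda\pen(g)]$. We show that $\EX Z\leq C\log n/n$. Put $m(g)=\pen(g)/\varphi(n^{-b})$, so that $\lambda\pen(g)\geq\kappa_*m(g)\log n/n$. Fix an integer $1\leq m\leq n$. Apply Proposition \ref{conv}(b) with $\tau=n^{-b}$, $\eta=1/2$ and $K=n\varphi(1)$, and then Lemma \ref{sparse}(a). It follows that the set $\{g\in\G(L,\p,F):m(g)\leq m\}$ contains a $(C/n)$-net $\mathcal N_m$ in the supremum norm with at most $n^{C_2m}$ elements. Choose
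$$\kappa_*=\max\{(C_2+1)/t,\ F^2+2\sigma^2\},\qquad Z_0=\max_{1\leq m\leq n}\max_{g\in\mathcal N_m}\Big[T(g)-\frac{\kappa_*m\log n}{n}\Big].$$
By \eqref{mgf}, $\EX e^{ntZ_0}\leq\sum_{m\geq1}n^{-m}\leq1$. Hence $\EX\rho(Z_0)\leq1/(nt)$.

If $m(g)\leq n$, take $m=\max\{1,\lceil m(g)\rceil\}$ and compare $g$ with the nearest element of $\mathcal N_m$. This gives
$$T(g)-\lambda\pen(g)\leq\rho(Z_0)+\frac{\kappa_*\log n}{n}+\frac{C(1+\mathrm P_n|\epsilon|)}{n}.$$
If $m(g)>n$, we use $\ell_g\geq-\epsilon^2$ and get
$$T(g)-\lambda\pen(g)\leq F^2+\mathrm P_n\epsilon^2-\kappa_*\leq\mathrm P_n\epsilon^2-2\sigma^2\leq\frac{(\mathrm P_n\epsilon^2-\EX\epsilon^2)^2}{4\sigma^2},$$
where the last step uses $\EX\epsilon^2\leq\sigma^2$. Since $\EX\epsilon^4\leq16\sigma^4$, the right side has expectation at most $4\sigma^2/n$. Adding the two nonnegative bounds, we obtain $\EX Z\leq C\log n/n$.

By the definitions of $Z$ and $\hat g$, for every fixed $g\in\G(L,\p,F)$,
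$$\tfrac14\|\hat g-g_0\|_{2,P_\X}^2\leq Z+\mathrm P_n\ell_{\hat g}+\lambda\pen(\hat g)\leq Z+\mathrm P_n\ell_g+\lambda\pen(g).$$
Taking expectations and using $\EX\ell_g=\|g-g_0\|_{2,P_\X}^2$ completes the proof.
\end{proof}

\end{document}
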